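# LOCAL IDEALITY AND THE SIZE OF BRANCH-AND-BOUND TREES

Claude

*Autonomous unpublished manuscript*

## Abstract

Only one of the two classical mixed zero-one models of a piecewise linear function is locally ideal, yet both give the same linear programming bound. We show that their branch-and-bound trees can nevertheless differ exponentially in size when general integer disjunctions are allowed and no cuts are added. For any strictly concave cost approximated by three or more pieces, dividing a demand among $n$ identical activities takes at most three leaves in the ideal model and, for suitable demands, exponentially many in the other.

We then consider any two bounded formulations of a nonconvex, irredundant union of polytopes that label each polytope by one and the same integer vector. If the first is contained in the second over the convex hull of the labels, it never needs more than $O(n)$ additional leaves on a problem with $n$ terms. Otherwise there are problems on which it needs $2^{\Omega(n)}$ leaves and the second only $O(n)$.

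## Introduction

A separable nonlinear program is commonly solved by interpolating each term piecewise linearly and describing the interpolant with 0-1 variables. Padberg (1998) compared the two classical descriptions, the incremental Model I and the convex combination Model II. After an integrality preserving change of variables, the relaxation of Model I lies inside that of Model II. It is also *locally ideal*, meaning that the 0-1 variables are integer at all its extreme points. With three or more pieces Model II is not, and Padberg concluded that it should no longer be used.

The inclusion shows that Model I is never worse. It does not show that Model I is ever better. Croxton, Gendron and Magnanti (2003) and Keha, de Farias and Nemhauser (2004) found that the two linear programming bounds are in fact equal. The bounds remain equal when 0-1 variables are fixed, because both models are *hereditarily sharp*; see Jeroslow and Lowe (1984) and Vielma (2015) for sharpness. The good behavior of Model I in a search tree has since been explained by its choice of 0-1 variables, as in Yıldız and Vielma (2013). That choice has nothing to do with ideality, and Padberg's change of variables removes it.

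We therefore ask whether local ideality by itself saves work, and whether anything less than Padberg's inclusion can make one formulation about as good as another. We measure work by the size of the smallest branch-and-bound tree with general integer disjunctions, since this size is invariant under his change of variables.

Theorem 1 separates the two models exponentially on a concave cost problem with a single constraint. Theorem 2 is a converse to the comparison by inclusion. For bounded formulations of a nonaffine piecewise linear function with one integer label per piece, *every* failure of inclusion over the convex hull of the labels costs an exponential factor on some problems, however slight the failure is.

The closest earlier work is of two kinds. Dash, Günlük and Hildebrand (2018) use integral affine maps to show that unimodular binarizations of an integer variable have the strongest split closures, and Dey, Dubey and Molinaro (2023) transfer trees along such maps. These results give the sufficiency of inclusion. Exponential lower bounds for general trees are known for particular polytopes; see Dadush and Tiwari (2020), Dey, Dubey and Molinaro (2023), and Dey and Shah (2022). From the last two papers we take the device of averaging integer points that lie in one leaf. We know of no earlier separation of the two classical models under general disjunctions, and of no converse of the above kind.

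Throughout, $a_0<\dots<a_k$ are the breakpoints, $b_\ell=\phi(a_\ell)$, and $\widehat\phi$ is the interpolant of $\phi$. The variable $w$ stands for $\widehat\phi(x)$. For $0\le i\le k-1$, the *piece* $S_i$ is the segment from $(a_i,b_i)$ to $(a_{i+1},b_{i+1})$.

## 1. The models and their trees

With scaled continuous variables, Model I is

$$x=a_0+\sum_{\ell=1}^k(a_\ell-a_{\ell-1})y_\ell,\qquad w=b_0+\sum_{\ell=1}^k(b_\ell-b_{\ell-1})y_\ell,$$
$$1\ge y_1\ge z_1\ge y_2\ge\dots\ge z_{k-1}\ge y_k\ge0, \tag{1}$$

with $z$ integer. Model II is

$$x=\sum_{\ell=0}^k a_\ell\xi_\ell,\qquad w=\sum_{\ell=0}^k b_\ell\xi_\ell,\qquad \sum_{\ell=0}^k\xi_\ell=\sum_{i=0}^{k-1}\eta_i=1,$$
$$\eta\ge0,\qquad 0\le\xi_\ell\le\eta_{\ell-1}+\eta_\ell\quad\text{for }0\le\ell\le k, \tag{2}$$

with $\eta$ integer and $\eta_{-1}=\eta_k=0$. The change of variables is $y_\ell=\sum_{i\ge\ell}\xi_i$, $z_\ell=\sum_{i\ge\ell}\eta_i$. By Theorem 1 of Padberg (1998), $z$ is integer at every extreme point of (1). Hence a linear inequality that holds for all solutions of (1) with integer $z$ holds on the whole relaxation.

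Both models fit the following frame. Let $S=S_0\cup\dots\cup S_{k-1}$ be a union of nonempty polytopes in $\mathbb R^d$, again called pieces. A *formulation* of $S$ is a polytope $F$ in variables $(u,h)$, $u\in\mathbb R^d$, together with distinct integer vectors $h_0,\dots,h_{k-1}$, its *labels*. We require that for integer $h$ the set $\{u:(u,h)\in F\}$ equals $S_i$ if $h=h_i$ and is empty otherwise. Auxiliary continuous variables are projected out, which changes no bound. In Models I and II we have $u=(x,w)$.

A *problem with $n$ terms* is

$$P:\qquad \min\{f(u^1,\dots,u^n):\ (u^1,\dots,u^n)\in D,\ \ u^j\in S\text{ for }1\le j\le n\},$$

where $f$ is linear and $D$ is a polyhedron. Its relaxation under $F$ replaces $u^j\in S$ by $(u^j,h^j)\in F$. Thus the integer variables occur in neither $f$ nor $D$. Infeasible problems have value $+\infty$.

Each inner node of a *tree* branches on

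$$\pi h\le\pi_0\quad\text{or}\quad \pi h\ge\pi_0+1,$$

where $h=(h^1,\dots,h^n)$ and $\pi,\pi_0$ are integer but otherwise arbitrary. The tree *solves* $P$ if the linear program at every leaf has value at least that of $P$. We write $\tau_F(P)$ for the least number of leaves of such a tree, and $\tau_I$, $\tau_{II}$ for the two models.

Two facts will be used repeatedly.

* Every integer vector $h$, feasible or not, satisfies the branching inequalities of exactly one leaf. We say that it *belongs* to this leaf. Convex combinations of vectors belonging to a leaf satisfy its branching inequalities as well.
* Since $F$ is bounded, the integer variables of any $t$ terms can be fixed by a subtree whose size depends only on $F$ and $t$. At each feasible leaf of this subtree, these terms carry labels and lie in the corresponding pieces. We call this *enumerating* the terms.

Branching on single variables $\eta^j_i$ or $z^j_\ell$ cannot tell the two models apart. Such branchings confine $\eta^j$ to some set of pieces. Model II then allows positive $\xi^j_\ell$ only at endpoints of these pieces. So both models allow exactly the convex hull of the pieces, and the bounds agree at every node.

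## 2. Comparison of the two classical models

Let $\phi$ be strictly concave on $[a_0,a_k]=[0,1]$, and let $k\ge3$. We divide a demand among $n$ activities:

$$\min\Big\{\sum_{j=1}^n\widehat\phi(x_j):\ \sum_{j=1}^n x_j=r+\theta,\ \ 0\le x_j\le1\Big\}. \tag{3}$$

Here $r\in\{0,\dots,n-1\}$ and $0<\theta<1$. The problem is a continuous relative of the parity example of Jeroslow (1974). Subtracting an affine function from $\phi$ shifts all bounds by the same constant, so we assume $b_0=b_k=0$. Put

$$\delta_0=\theta\,\frac{b_{k-1}}{a_{k-1}},\qquad \delta_1=(1-\theta)\,\frac{b_1}{1-a_1}.$$

**Theorem 1.** *For strictly concave $\phi$ and $k\ge3$, problem (3) has value $\widehat\phi(\theta)$, and the following hold.*

*(i) $\tau_I\le3$ and $\tau_{II}\ge\min\{\binom nr,\binom n{r+1}\}$.*

*(ii) If $a_1<\theta<a_{k-1}$, every tree for Model II with fewer than $\binom{n+1}{r+1}$ leaves has a leaf of value at most $\max\{\delta_0,\delta_1\}<\widehat\phi(\theta)$.*

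*(iii) If $\theta=a_\ell$ with $2\le\ell\le k-2$, then $\tau_I=2$ and $\tau_{II}=\binom{n+1}{r+1}$.*

**Proof.** Setting $r$ variables to one, one variable to $\theta$ and the rest to zero costs $\widehat\phi(\theta)$. We first prove the matching bound in Model I. For $1\le\ell\le k-1$,

$$w\ge\frac{b_\ell}{a_\ell}(x-z_\ell),\qquad w\ge\frac{b_\ell}{1-a_\ell}(z_\ell-x). \tag{4}$$

Indeed, for one value of $z_\ell\in\{0,1\}$ each inequality says that $\widehat\phi$ lies above a chord, and for the other value its right-hand side is nonpositive. So (4) holds on the relaxation. Let $Z_\ell=\sum_jz^j_\ell$ and sum over the terms.

* If $Z_\ell\le r$, the cost is at least $\theta b_\ell/a_\ell$. By concavity this is at least $\widehat\phi(\theta)$ when $a_\ell\le\theta$ or $\ell=1$.
* If $Z_\ell\ge r+1$, the cost is at least $(1-\theta)b_\ell/(1-a_\ell)$. This is at least $\widehat\phi(\theta)$ when $a_\ell\ge\theta$ or $\ell=k-1$.

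One disjunction therefore suffices unless $a_\ell<\theta<a_{\ell+1}$ with $1\le\ell\le k-2$. In that case we close the leaves $Z_\ell\le r$ and $Z_{\ell+1}\ge r+1$ as above. The third leaf has $Z_\ell\ge r+1$ and $Z_{\ell+1}\le r$. Let $\alpha+\sigma x$ be the line through $S_\ell$. It lies above $\widehat\phi$, so $\alpha\ge0$ and $\alpha+\sigma\ge0$. We claim that

$$w\ge\sigma x+\alpha z_\ell-(\alpha+\sigma)z_{\ell+1}. \tag{5}$$

On $S_\ell$ this is an equation. On the earlier pieces it reads $\widehat\phi(x)\ge\sigma x$, which holds at $0$ and $a_\ell$ and hence in between. On the later pieces it reads $\widehat\phi(x)\ge\sigma(x-1)$, which holds at $a_{\ell+1}$ and $1$ and hence in between. Summing (5) bounds the cost at the third leaf from below by

$$\sigma(r+\theta)+\alpha(r+1)-(\alpha+\sigma)r=\widehat\phi(\theta).$$

This gives the value of (3) and $\tau_I\le3$.

We turn to Model II. For $J\subseteq\{1,\dots,n\}$, let $Q(J)$ be the point with $\xi^j_k=\eta^j_{k-1}=1$ for $j\in J$ and $\xi^j_0=\eta^j_0=1$ for $j\notin J$. It satisfies (2), has cost zero, and has $\sum_jx_j=|J|$. Suppose that the integer parts of $Q(J)$ and $Q(J')$, where $J\ne J'$, belong to the same leaf.

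*Case 1: $|J|=|J'|=r$ and $\theta<a_{k-1}$.* At the midpoint of $Q(J)$ and $Q(J')$, at least two terms have

$$\xi_0=\xi_k=\eta_0=\eta_{k-1}=\tfrac12 .$$

In two such terms, move the weight $\theta/(2a_{k-1})<\frac12$ from $\xi_0$ to $\xi_{k-1}$. The constraints (2) still hold, $\eta$ is unchanged, and now $\sum_jx_j=r+\theta$. The leaf thus has value at most $\delta_0$. Since $k\ge3$, the concave function $\widehat\phi$ is not affine on $[0,a_{k-1}]$. It therefore lies strictly above its chord at $\theta$, that is, $\delta_0<\widehat\phi(\theta)$.

*Case 2: $|J|=|J'|=r+1$ and $\theta>a_1$.* In the same way, move the weight $(1-\theta)/(2(1-a_1))$ from $\xi_k$ to $\xi_1$ in two terms. The leaf has value at most $\delta_1<\widehat\phi(\theta)$.

*Case 3: $|J|=r$ and $|J'|=r+1$.* The point $(1-\theta)Q(J)+\theta Q(J')$ is feasible at the leaf and has cost zero.

As $a_1<a_{k-1}$, every $\theta$ meets the condition of Case 1 or of Case 2. A tree that solves (3) must therefore separate all sets of size $r$, or all sets of size $r+1$. This proves (i). Under the hypothesis of (ii) all three cases apply, and there are $\binom nr+\binom n{r+1}=\binom{n+1}{r+1}$ sets. This proves (ii).

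In (iii) the root has value zero, so $\tau_I=2$. It remains to match the lower bound for Model II. Branch on $z^1_\ell,z^2_\ell,\dots$ in turn, and stop once $n-r$ of them are zero or $r+1$ of them are one. This tree has $\binom{n+1}{r+1}$ leaves. A term with $z_\ell=0$ has $\xi_i=0$ for $i>\ell$, and thus $w\ge xb_\ell/a_\ell$. Any $n-r$ terms together carry a demand of at least $\theta=a_\ell$, and all costs are nonnegative. So a leaf with $n-r$ zeros has value at least $b_\ell$. Leaves with $r+1$ ones are symmetric. ∎

For example, take $\phi(x)=x(1-x)$, an even number $k\ge4$ of equal pieces, $n=49$ and a demand of $24.5$. One disjunction proves the optimal value $1/4$ in Model I. In Model II no tree with fewer than $\binom{50}{25}>10^{14}$ leaves proves a bound above $1/(2k)$.

For other functions the base of the exponential grows with $k$. Let $a_\ell=\ell$ and $b_\ell=\ell\bmod2$, and minimize $\sum_jw_j$ subject to $\sum_jx_j=2s+1$. With $\beta=\sum_{\ell\text{ odd}}z_\ell$, Model I satisfies $w\ge|x-2\beta|$. The disjunction $\sum_j\beta^j\le s$ or $\sum_j\beta^j\ge s+1$ therefore proves the bound $1$.

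Now let $q=\lceil k/2\rceil$, and choose $s$ so that at least $q^{n-1}/n$ vectors $t\in\{0,\dots,q-1\}^n$ have sum $s$. Each such $t$ gives a point of (2) with $\xi^j_{2t_j}=\eta^j_{2t_j}=1$. Raising one $x_j$ by one shows that the optimal value is $1$. If $t\ne t'$ belong to one leaf, pick $j$ with $t_j<t'_j$. At the midpoint, move the weight $1/(2t'_j-2t_j+1)$ from $\xi^j_{2t_j}$ to $\xi^j_{2t'_j+1}$. This yields a feasible point of cost at most $1/3$. Hence

$$\tau_I\le2,\qquad \tau_{II}\ge\lceil k/2\rceil^{\,n-1}/n,$$

while complete enumeration has $k^n$ leaves.

A few cuts do not change the picture. A split cut can be replaced by a branching on its disjunction, followed by two copies of the subtree; see Basu et al. (2022) for comparisons of the two operations. If cuts from at most $c$ disjunctions are used along each path, our lower bounds thus hold with a factor $2^{-c}$. Many cuts do change it. The inequalities $y_{\ell+1}\le z_\ell\le y_\ell$ are split cuts for Model II, so $2n(k-1)$ cuts turn it into Model I.

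## 3. Comparison of arbitrary formulations

From now on we make the following assumption.

**(A)** *$S$ is not convex, and every piece $S_i$ has a point $p_i$ that lies in no other piece.*

The graph of every nonaffine $\widehat\phi$ satisfies (A). So does the graph of a nonaffine piecewise linear function on a triangulated polytope of any dimension. Nonconvexity is needed, since for convex $S$ every formulation that projects onto $S$ solves all problems at the root.

To compare formulations with different labels, we pass to common variables. Let $\Delta=\{\eta\ge0:\sum_i\eta_i=1\}$, with vertices $e_0,\dots,e_{k-1}$, and define

$$F^\circ=\Big\{(u,\eta):\ \eta\in\Delta,\ \Big(u,\sum_i\eta_ih_i\Big)\in F\Big\}.$$

Every $F^\circ$ is a polytope containing $K=\operatorname{conv}\bigcup_i(S_i\times\{e_i\})$. For Model I the passage to $F^\circ$ is Padberg's change of variables, and $F^\circ=K$. The constants below depend on the formulations but not on the problem.

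**Theorem 2.** *Let $S$ satisfy (A), and let $F$ and $G$ be formulations of $S$ with labels $h_i$ and $g_i$.*

*(i) If $F^\circ\not\subseteq G^\circ$, there are infeasible problems $P_1,P_2,\dots$, where $P_N$ has $n=\Theta(N)$ terms and $O(n)$ constraints, such that*

$$\tau_G(P_N)=O(n)\qquad\text{and}\qquad\tau_F(P_N)\ge2^{\Omega(n)}.$$

*(ii) Suppose that $F^\circ\subseteq G^\circ$ and that some affine map $\psi$ has $\psi(h_i)=g_i$ for all $i$. Then every problem $P$ with $n\ge2$ terms satisfies*

$$\tau_F(P)\le n^{O(\log n)}\,\tau_G(P).$$

*If $\psi$ has integer coefficients, then $\tau_F(P)\le\tau_G(P)+O(n)$.*

**Proof.** (i) We build a block of terms whose labels have a fixed average, although no single label is fixed. A small tree can establish this average. The formulation $G$ can then use it, and $F$ cannot.

*The problems.* Take a point of $F^\circ\setminus G^\circ$. For small $\varepsilon>0$, all its convex combinations with weight $\varepsilon$ on a point of $K$ lie in $F^\circ\setminus G^\circ$. Their $\eta$-parts fill a full-dimensional subset of $\Delta$. So there is $(u^*,\eta^*)\in F^\circ\setminus G^\circ$ with $\eta^*$ rational. Put

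$$\bar u=\sum_i\eta^*_ip_i,\qquad \bar h=\sum_i\eta^*_ih_i,\qquad \bar g=\sum_i\eta^*_ig_i .$$

Then $(u^*,\bar h)\in F$ and $(\bar u,\bar g)\in G$, but $(u^*,\bar g)\notin G$. In particular $u^*\ne\bar u$. Since $G$ is closed, there is $\gamma\in(0,1)$ such that

$$(\bar u+\rho(u^*-\bar u),\ \bar g)\notin G\quad\text{for }\gamma\le\rho\le1. \tag{6}$$

Let $m\ge2$ be a common denominator of $\eta^*$. Let $i(1),\dots,i(m)$ list each index $i$ exactly $m\eta^*_i$ times, and extend the list with period $m$. Since $S$ is closed and not convex, there are distinct $q_0,q_1\in S$ such that $q(t)=(1-t)q_0+tq_1\notin S$ for $0<t<1$.

A *block* consists of $2m$ terms $u^1,\dots,u^m,v^1,\dots,v^m$, subject to

$$u^j=\rho u^*+\sum_{s=1}^m\mu_s\,p_{i(j+s)},\qquad v^j=q\Big(\mu_j+\frac\rho m\Big)\qquad\text{for }1\le j\le m, \tag{7}$$

where $\rho,\mu_1,\dots,\mu_m$ are nonnegative and sum to one. Averaging gives

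$$\frac1m\sum_{j=1}^mu^j=\bar u+\rho(u^*-\bar u). \tag{8}$$

By (7) and (8), the weights $\rho$ and $\mu_s$ are affine functions of the terms and can be eliminated. The problem $P_N$ consists of $N$ blocks, indexed by $b$, and the single linking constraint

$$\sum_{b=1}^N\rho_b\ge\gamma N. \tag{9}$$

Suppose that all terms of a block lie in $S$. The numbers $\mu_j+\rho/m$ are then $0$ or $1$, and they sum to one. As $m\ge2$, one of them is zero. Hence $\rho=0$, and $\mu_s=1$ for some $s$. It follows that $P_N$ is infeasible. Moreover $u^j=p_{i(j+s)}$ lies in only one piece, so the $G$-labels $g^1,\dots,g^m$ of $u^1,\dots,u^m$ satisfy

$$\sum_{j=1}^mg^j=m\bar g. \tag{10}$$

*A small tree for $G$.* The right-hand side of (10) is an integer vector. For each block and each component of (10), branch twice so as to split off the cases in which the left-hand side is too small or too large. By the preceding paragraph, each of these nodes is closed by enumerating the $2m$ terms of the block.

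After $O(N)$ leaves one node remains, and there (10) holds in every block. The average of the points $(u^j,g^j)$, $1\le j\le m$, lies in $G$. So (6) and (8) give $\rho_b<\gamma$ for all $b$, contradicting (9). This node is infeasible too.

*No small tree for $F$.* Let $c_0$ and $c_1$ be the $F$-labels of pieces containing $q_0$ and $q_1$. To each word $\omega\in\{1,\dots,m\}^N$ we assign an integer vector $H(\omega)$. In block $b$, with $s=\omega_b$, it gives the label $h_{i(j+s)}$ to $u^j$, the label $c_1$ to $v^s$, and the label $c_0$ to the other $v^j$.

Take a tree that solves $P_N$ under $F$. Let $W$ be the set of words whose vectors belong to a given leaf, and suppose $W\ne\emptyset$. Let $\nu_{bs}$ be the fraction of words in $W$ with $\omega_b=s$. Define

$$\rho_b=m\min_s\nu_{bs},\qquad \mu_{bs}=\nu_{bs}-\rho_b/m .$$

These weights are nonnegative and sum to one in each block. Define the terms by (7), and give the integer variables the average of $H(\omega)$ over $W$. This average satisfies the branching inequalities of the leaf.

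In block $b$, the term $u^j$ together with its integer variables equals

$$\rho_b\,(u^*,\bar h)+\sum_s\mu_{bs}\,\big(p_{i(j+s)},h_{i(j+s)}\big).$$

The term $v^j$ together with its integer variables equals

$$(1-\nu_{bj})(q_0,c_0)+\nu_{bj}(q_1,c_1).$$

Both points lie in $F$. Thus all constraints of the leaf hold except possibly (9). The leaf is infeasible, so $\sum_b\rho_b<\gamma N$.

We finish with the usual exponential moment estimate. Choose $s_b$ attaining $\min_s\nu_{bs}$, and let $X(\omega)$ be the number of blocks with $\omega_b=s_b$. The mean of $X$ over $W$ is $\sum_b\rho_b/m<\gamma N/m$. Since $t\mapsto\gamma^t$ is convex and decreasing,

$$|W|\,\gamma^{\gamma N/m}\le\sum_{\omega\in W}\gamma^{X(\omega)}\le\sum_{\text{all }\omega}\gamma^{X(\omega)}=(m-1+\gamma)^N\le m^Ne^{-(1-\gamma)N/m}.$$

Hence $|W|\le m^Ne^{-\kappa N/m}$, where $\kappa=1-\gamma+\gamma\ln\gamma>0$. Each of the $m^N$ words belongs to some leaf, so there are at least $e^{\kappa N/m}$ leaves. This proves (i).

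(ii) Describe $\operatorname{conv}\{h_0,\dots,h_{k-1}\}$ by finitely many inequalities with integer data, and branch on each of them for each term. The branch on which an inequality is violated is closed by enumerating that term. After $O(n)$ leaves one node remains, at which every $h^j$ lies in the convex hull of the labels. There $F^\circ\subseteq G^\circ$ gives

$$(u^j,g^j)\in G,\quad\text{where }g^j=\psi(h^j). \tag{11}$$

Suppose first that $\psi$ has integer coefficients. Substituting $g^j=\psi(h^j)$ turns a smallest tree for $G$ into a tree in the variables $h$, which we attach at this node. By (11) each of its leaves has value at least that of the corresponding leaf for $G$. This gives the additive bound.

In general $\psi$ may be taken rational, because its coefficients solve a rational linear system. Let $M$ be a positive integer such that $M\psi$ has integer coefficients. For every integer $\pi$ we may then branch on $M\pi g$. We replace each disjunction $\pi g\le\pi_0$ or $\pi g\ge\pi_0+1$ of the tree for $G$ by its two branches and $M-1$ further ones, in which $\pi g$ is fixed at a noninteger value. It suffices to close each further node with $n^{O(\log n)}$ leaves. For this we adapt the halving argument that Beame et al. (2018) gave for Tseitin formulas.

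Write $\pi=M\pi'+\pi''$ with integer vectors $\pi',\pi''$ and all entries of $\pi''$ in $\{0,\dots,M-1\}$. By (11) the form $M\pi''g$ can take only $O(n)$ integer values, and we branch on its value. If $\pi''g$ is thereby fixed at an integer, then $M\pi'g$ is fixed at a noninteger, and one more branching closes the node.

Otherwise $\pi''g$ is fixed at a noninteger. It is a sum of $n$ contributions, one from each term. Divide the terms into two halves and branch on the $O(n)$ values of $M$ times the sum over the first half. Both partial sums are now fixed, and at least one is not an integer. Continue with that half.

After at most $\lceil\log_2n\rceil$ halvings, the contribution of a single term is fixed at a noninteger. Enumerating this term closes the node, because $\psi$ is integer at the labels. Each halving multiplies the number of leaves by $O(n)$, which gives $n^{O(\log n)}$ leaves in all. ∎

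If $F$ and $G$ have the same labels, $\psi$ is the identity and the two parts of Theorem 2 cover all cases. To state the consequence for ideality, let $F'$ be the part of $F$ on which $h$ lies in the convex hull of the labels. Let $\widehat F$ be the convex hull of the points of $F$ with integer $h$. This is the locally ideal formulation with the same labels.

**Corollary.** *Let $S$ satisfy (A), and let $F$ be a formulation of $S$.*

*(i) If $F'$ is locally ideal, then $\tau_F\le\tau_{\widehat F}+O(n)$ on all problems. Otherwise there are problems with $\tau_{\widehat F}=O(n)$ and $\tau_F\ge2^{\Omega(n)}$.*

*(ii) For the graph of every nonaffine $\widehat\phi$ with $k\ge3$, there are problems with $\tau_I=O(n)$ and $\tau_{II}\ge2^{\Omega(n)}$.*

*(iii) If $S$ is the graph of $\widehat\phi$, then $\tau_I\le\tau_F$ on all problems. If moreover the pieces have distinct slopes, exactly one of the following holds. Either $F'$ arises from Model I by an injective affine change of the integer variables, and $\tau_F\le n^{O(\log n)}\tau_I$ on all problems with $n\ge2$; or there are problems with $\tau_I=O(n)$ and $\tau_F\ge2^{\Omega(n)}$.*

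**Proof.** (i) $F'$ is locally ideal if and only if $F'=\widehat F$, which holds if and only if $F^\circ\subseteq\widehat F^{\,\circ}$. Apply Theorem 2 with $G=\widehat F$.

(ii) Model II contains the point with $\eta_0=\eta_{k-1}=\xi_0=\xi_1=\frac12$, at which $x=(a_0+a_1)/2$. In $K$ the same $\eta$ forces $x\ge(a_0+a_{k-1})/2$. So Theorem 2(i) applies.

(iii) The map $z\mapsto h_0+\sum_\ell z_\ell(h_\ell-h_{\ell-1})$ has integer coefficients, and it sends Model I into $F$ because $K\subseteq F^\circ$. Substituting it in a tree for $F$ gives $\tau_I\le\tau_F$.

If $F^\circ\ne K$, Theorem 2(i) gives the second alternative. So let $F^\circ=K$, and suppose $\sum_i\eta_ih_i=\sum_i\eta'_ih_i$ with $\eta,\eta'\in\Delta$. Then $K$ has the same section over $\eta$ as over $\eta'$, so the Minkowski sums $\sum_i\eta_iS_i$ and $\sum_i\eta'_iS_i$ coincide. As the slopes are distinct, a normal of $S_i$ exposes a face of the first sum whose length is $\eta_i$ times that of $S_i$. Hence $\eta=\eta'$, and the labels are affinely independent. The map above is therefore injective and sends Model I onto $F'$. Any affine left inverse of it serves as $\psi$ in Theorem 2(ii). ∎

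Ideality in the Corollary refers to the variables $(u,h)$, after auxiliary variables have been projected out. Formulations that give a piece several labels, or subdivide it, are outside our frame. Within the frame, Theorem 2 leaves one case open, namely $F^\circ\subseteq G^\circ$ with no affine map between the labels. This case cannot occur when the labels agree or when those of $F$ are affinely independent.

Padberg's verdict is thus correct for branch-and-bound with general disjunctions, although neither the root bound nor branching on single variables can detect it. A formulation may omit inequalities in the integer variables alone at an additive cost of $O(n)$ leaves. Every other departure from local ideality costs an exponential factor on some problems.
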